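\documentclass[11pt]{article}

\usepackage[a4paper,margin=2.15cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[authoryear,square]{natbib}
\usepackage[hidelinks]{hyperref}

\numberwithin{equation}{section}
\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\newcommand{\Rev}{\operatorname{Rev}}
\newcommand{\bth}{\boldsymbol{\theta}}
\newcommand{\by}{\mathbf{y}}

\begin{document}

\title{\textbf{A Short Proof of Revenue Attainment in Auctions\\ with Private Priors and Costly Learning}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\citet{Ozbek} proves that a revenue-maximizing two-stage auction exists when bidders with independent types and binary values privately know their priors and learning costs, and the seller assigns finite-signal experiments from a finite menu. We give a short, self-contained proof of this theorem. As in the original, the prior distribution is arbitrary, and the incentive and participation constraints hold at every type. The main observation is that a bidder whose report lies in a fixed null set can be served alone. A limit of mechanisms can then be repaired by closing a graph in a finite-dimensional space. A simple cap on payments improves the original payment bound. The same formulation shortens the proof of linear-rate approximation by linear programs when the prior support and the menu are finite. It also extends existence to compact menus of experiments with a common finite signal space.
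\end{abstract}

\section{Introduction}

A seller who controls what bidders can learn must decide whom to inform as well as who wins and what is paid. When bidders differ privately in both their beliefs and their cost of learning, this is a multidimensional screening problem with two rounds of reports. Explicit solutions to such problems are rare, so the existence of a best auction needs its own argument.

We revisit this question in the model of \citet{Ozbek}. Bidders report a prior and a learning cost, receive experiments, and then report their signals. Theorem~1 of that paper states that, for a finite experiment menu and any prior distribution, the revenue supremum is attained by a mechanism with payments bounded by $B_0=5b+2\bar C$. Here $b$ is the high value and $\bar C$ is the largest cost of an experiment.

The obstacle is that a limit of mechanisms is determined only almost everywhere, whereas incentives must hold at every type and against every report. The original proof fills in a missing report with an entire outcome function of the opponents' reports. This takes a uniform limit of interim utilities, a weak-$*$ compact space of such functions, a measurable maximization over that space, a relabeling of signal reports, and a martingale argument for jointly measurable representatives.

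Our first contribution is a proof that needs none of these steps. A bidder cares only about her \emph{contract}: the finite list of her interim experiment probabilities, winning probabilities, and payments. The seller can deliver any contract by ignoring the other bidders. If this happens only after a null set of her reports, neither revenue nor anyone else's incentives change. It therefore suffices to find a contract for each missing report. Incentive compatibility is a closed condition on type--contract pairs, so any point in the closure of the graph of the contract rule will do. The reduction to bounded payments is also short: we cap at $b$ the surcharge for any signal report over the cheapest one. This leaves allocations untouched and, after a constant shift, places all payments in $[-\bar C,2b]$.

Our second contribution consists of two further uses of contracts. For finite prior support and a finite menu, we reprove the linear-rate approximation in \citet[Theorem~2]{Ozbek}. An explicit rebate replaces the envelope formula, normalized designs, and simulated reports used there. We also prove attainment for every compact experiment menu in the model, a case that \citet{Ozbek} leaves unsettled.

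Several ingredients come from \citet{Ozbek}, which contains the only earlier proofs of the two theorems that we know. They are the probability-weighted outcome coordinates, the averaging of a maximizing sequence, the priority given to the first exceptional bidder, and the division of payments into a fee and a surcharge. Our approximation proof also keeps that paper's plan: average over cost cells, adjust payments, and mix with its strictly truthful benchmark.

Among related existence results, \citet{KRS} give general conditions for principal--agent problems with one or several agents. \citet{HNa} give an elementary proof for one buyer of several goods, and \citet{KSTZ} establish attainment for static auctions of several goods to several bidders. The last two papers take limits of convex utility functions. We invoke none of these results. Contracts are a two-stage version of the reduced forms of \citet{Myerson} and \citet{Border}. Extending a one-buyer mechanism through its closed menu is a familiar device \citep{HNa,HNb}, and \citet[Appendix~A.1]{MMPT} exclude the other agents after an out-of-domain report when extending dominant-strategy mechanisms. Our completion step combines these two ideas at the interim level.

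Section~\ref{sec:env} recalls the model, and Section~\ref{sec:contracts} restates its constraints in terms of contracts. Section~\ref{sec:results} states the results, and Section~\ref{sec:conclusion} concludes. The proof of the attainment theorem occupies Appendices~\ref{app:pay} and~\ref{app:attain}; the remaining appendices prove the two further results.

\section{Environment and mechanisms}\label{sec:env}

\subsection{Types, values, and experiments}

One object is offered to $n\ge2$ risk-neutral bidders. Bidder $i$ has an unknown value $V_i\in\{a,b\}$, where $0\le a<b$, and a private type $\theta_i=(s_i,r_i)$. Types are independent with common law $F=F_s\times F_r$. The law $F_s$ is any Borel probability on $[0,1]$, and $F_r$ has a continuous positive density on $[0,1]$. Put $\mathcal S=\operatorname{supp}F_s$. The type space $\Theta=\mathcal S\times[0,1]$ is compact and is the support of $F$. Given the types, values are independent, and $V_i=b$ with probability $s_i$. We write $\theta=(s,r)$ for a single type and $\bth$ for a profile.

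An experiment $e$ specifies distributions $e(\cdot\mid a)$ and $e(\cdot\mid b)$ on a fixed finite signal set $Y$. The menu $\Pi$ is a compact set of experiments. Experiment $e$ costs type $(s,r)$ the amount $rC(e)$, where $C:\Pi\to\mathbb R_+$ is continuous with maximum $\bar C$. The menu includes an uninformative experiment $\pi^0$ with $C(\pi^0)=0$. The probability of signal $y$ and its value-weighted counterpart are
\[
m_s^e(y)=(1-s)e(y\mid a)+s\,e(y\mid b),\qquad
v_s^e(y)=a(1-s)e(y\mid a)+bs\,e(y\mid b).
\]
Thus $\sum_y m_s^e(y)=1$ and $0\le v_s^e(y)\le b\,m_s^e(y)$.

\subsection{Admissible mechanisms}

A mechanism $M=(\Lambda,p,P)$ operates as follows. After type reports $\bth$, the seller draws an experiment profile $\pi\in\Pi^n$ from a Borel kernel $\Lambda(\cdot\mid\bth)$, independently of the values given the reports. Bidder $i$ sees only $\pi_i$ and a signal $Y_i\sim\pi_i(\cdot\mid V_i)$; the signals are drawn independently. Each bidder then reports a label in $Y$. After labels $\by\in Y^n$, bidder $i$ wins with probability $p_i(\bth,\pi,\by)$ and pays $P_i(\bth,\pi,\by)\in\mathbb R$. These rules are Borel, with $p_i\ge0$ and $\sum_ip_i\le1$. Her payoff is $p_iV_i-P_i-r_iC(\pi_i)$.

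A deviation by a given type consists of a type report and a Borel \emph{plan} $\sigma:\Pi\times Y\to Y$ for choosing her label. The class $\mathcal M^0$ consists of the mechanisms with the following three properties, where opponents are always truthful.
\begin{enumerate}
\item[(i)] \emph{Integrability.} Each $P_i$ is integrable under every deviation by every type of bidder $i$, and also ex ante under truthful play.
\item[(ii)] \emph{Dynamic Bayesian incentive compatibility (BIC).} No type gains from any deviation.
\item[(iii)] \emph{Interim individual rationality (IR).} Every type's truthful expected payoff is nonnegative.
\end{enumerate}
Let $\Rev(M)$ be the expected total payment under truthful play, and let $R^*=\sup_{M\in\mathcal M^0}\Rev(M)$. The seller can assign $\pi^0$ and never trade, and IR bounds revenue by the expected value allocated. Hence $0\le R^*\le b$. Finally, $\mathcal M^0(B)$ is the subclass in which $|P_i|\le B$ everywhere, and $B_0=5b+2\bar C$.

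\section{Interim contracts and incentives}\label{sec:contracts}

We take $\Pi$ to be finite except in Section~\ref{sec:compact} and Appendix~\ref{app:compact}.

\subsection{Contracts}

A \emph{contract} is a vector $z=(g_e,x_{ey},h_{ey})_{e\in\Pi,\,y\in Y}$ in which $g$ is a probability vector, $0\le x_{ey}\le g_e$, and $h_{ey}=0$ whenever $g_e=0$. A mechanism satisfying (i) offers bidder $i$, after report $\theta$, the contract $z_i(\theta)$ given by
\begin{equation}\label{eq:contract}
g_e=\Pr(\pi_i=e),\qquad
x_{ey}=E[\mathbf 1_{\{\pi_i=e\}}\,p_i],\qquad
h_{ey}=E[\mathbf 1_{\{\pi_i=e\}}\,P_i].
\end{equation}
In these expectations she reports $\theta$ and then the label $y$, whatever her signal. They are finite by (i) and Borel in $\theta$ by Fubini's theorem.

Fix her report. The joint law of $\pi_i$ and the opponents' types, experiments, and signals does not depend on her true type. Given $\pi_i$, those variables are also independent of $(V_i,Y_i)$. Write $q(z)=\sum_eC(e)g_e$. A type $\theta=(s,r)$ holding contract $z$ therefore earns
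\begin{align}
u(\theta,z)&=\sum_{e,y}\bigl[v_s^e(y)x_{ey}-m_s^e(y)h_{ey}\bigr]-rq(z)
&&\text{from truthful labels,}\label{eq:u}\\
w(\theta,z)&=\sum_{e,y}\max_{y'\in Y}\bigl[v_s^e(y)x_{ey'}-m_s^e(y)h_{ey'}\bigr]-rq(z)
&&\text{from her best plan.}\label{eq:w}
\end{align}
Both functions are continuous, and $u\le w$. In the variable $z$, the function $u$ is linear and $w$ is convex. Dynamic BIC and interim IR together say exactly that
\begin{equation}\label{eq:IC}
u(\theta,z_i(\theta))\ \ge\ \max\{0,\ w(\theta,z_i(\theta'))\}
\end{equation}
for every bidder $i$ and all $\theta,\theta'\in\Theta$.

\subsection{Outcome kernels}

Consider a mechanism with payments in $[-\bar C,2b]$. Its \emph{outcome kernel} $\Gamma=(\gamma,\xi,\zeta)$ records, at each report profile, the numbers
\[
\gamma_\pi=\Lambda(\pi\mid\bth),\qquad
\xi_{i\pi\by}=\gamma_\pi\,p_i(\bth,\pi,\by),\qquad
\zeta_{i\pi\by}=\gamma_\pi\,P_i(\bth,\pi,\by).
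\]
It takes values in the compact polytope $D$ on which $\gamma$ is a probability vector and
\begin{equation}\label{eq:D}
\xi_{i\pi\by}\ge0,\qquad \sum_i\xi_{i\pi\by}\le\gamma_\pi,\qquad
-\bar C\gamma_\pi\le\zeta_{i\pi\by}\le2b\gamma_\pi .
\end{equation}
Conversely, every Borel map $\Gamma:\Theta^n\to D$ defines such a mechanism: divide by $\gamma_\pi$, and set $p=P=0$ where $\gamma_\pi=0$. In these coordinates, $z_i(\theta_i)$ and revenue are given by
\begin{equation}\label{eq:linear}
\begin{aligned}
(g_e,x_{ey},h_{ey})&=\int\sum_{\pi:\,\pi_i=e}\ \sum_{\by:\,y_i=y}
\Bigl(\prod_{j\ne i}m_{s_j}^{\pi_j}(y_j)\Bigr)
(\gamma_\pi,\xi_{i\pi\by},\zeta_{i\pi\by})\,F^{n-1}(d\bth_{-i}),\\
\Rev(\Gamma)&=\int\sum_{i,\pi,\by}\Bigl(\prod_jm_{s_j}^{\pi_j}(y_j)\Bigr)\zeta_{i\pi\by}\,F^n(d\bth).
\end{aligned}
\end{equation}
Both are linear in $\Gamma$, so the kernels satisfying \eqref{eq:IC} form a convex set. The contracts of any $D$-valued kernel lie in the compact polytope $Z$ of contracts with $-\bar Cg_e\le h_{ey}\le2bg_e$.

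The seller can deliver any $z\in Z$ to bidder $i$ by \emph{serving her alone}. She receives experiment $e$ with probability $g_e$. After label $y$, she wins with probability $x_{ey}/g_e$ and pays $h_{ey}/g_e$. Everyone else receives $\pi^0$, never wins, and pays nothing. This outcome is a point of $D$ that depends linearly on $z$.

\section{Attainment and approximation}\label{sec:results}

\subsection{Attainment for finite experiment menus}

Two lemmas carry the argument. The first confines the seller's problem to $D$-valued kernels.

\begin{lem}\label{lem:pay}
For every $M\in\mathcal M^0$, some mechanism in $\mathcal M^0$ has the same assignment and allocation rules, payments in $[-\bar C,2b]$, and revenue at least $\Rev(M)$.
\end{lem}

The second shows that it is enough to satisfy the constraints off a null set.

\begin{lem}\label{lem:complete}
Let $\Gamma:\Theta^n\to D$ be Borel. Suppose \eqref{eq:IC} holds for every $i$ and all $\theta,\theta'$ in a Borel set $T\subseteq\Theta$ with $F(T)=1$. Then $\Gamma$ agrees on $T^n$ with a Borel kernel $\Gamma^*:\Theta^n\to D$ that satisfies \eqref{eq:IC} for every $i$ and all $\theta,\theta'\in\Theta$.
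\end{lem}

Applying Lemma~\ref{lem:complete} to an almost-everywhere limit gives Theorem~1 of \citet{Ozbek}, with a smaller range of payments.

\begin{thm}\label{thm:attain}
In the environment of Section~\ref{sec:env}, let $\Pi$ be finite and $F_s$ arbitrary. There is $M^*\in\mathcal M^0$ with payments in $[-\bar C,2b]$ and revenue $R^*$. In particular, $M^*\in\mathcal M^0(B_0)$ and
\[
R^*=\Rev(M^*)=\max_{M\in\mathcal M^0(B_0)}\Rev(M).
\]
\end{thm}

Beyond basic integration theory, the proof uses two textbook facts. Every compact metric space is a continuous image of the Cantor set \citep[see][]{Schoenfeld}. Every bounded sequence in a Hilbert space has a subsequence whose arithmetic means converge in norm \citep{BS}.

\subsection{Approximation with continuous cost types}

Let $\mathcal S$ also be finite, with $|\mathcal S|\ge2$, and let $\Delta$ be the least distance between two of its points. Take a grid $0=t_0<\dots<t_m=1$ with mesh $\delta_m$ and cells $I_1=[0,t_1]$ and $I_k=(t_{k-1},t_k]$ for $k\ge2$. A report $(s,r)$ with $r\in I_k$ has \emph{category} $(s,k)$.

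The program $\mathrm{LP}_m(B_0)$ maximizes revenue over kernels that depend only on the reported categories. The payment bounds in \eqref{eq:D} are relaxed to $|\zeta_{i\pi\by}|\le B_0\gamma_\pi$, and the constraints are
\begin{equation}\label{eq:LP}
u\bigl((s,t),z_i(s,k)\bigr)\ge\max\bigl\{0,\ w\bigl((s,t),z_i(s',k')\bigr)\bigr\},
\qquad t\in\{t_{k-1},t_k\},
\end{equation}
for all $i$ and all categories $(s,k)$ and $(s',k')$. Since $w$ is a maximum of finitely many linear functions, one for each plan, this is a finite linear program. It is the program of \citet[Appendix~A.5]{Ozbek}. Denote its value by $R_m^{\mathrm{LP}}(B_0)$.

\begin{thm}\label{thm:LP}
Let $\Pi$ and $\mathcal S$ be finite, with $|\mathcal S|\ge2$. Every feasible point of $\mathrm{LP}_m(B_0)$ defines a mechanism that is dynamically BIC and interim IR at every type, and
\[
0\le R^*-R_m^{\mathrm{LP}}(B_0)\le n\bar C\Bigl(1+\frac{2b}{(b-a)\Delta^2}\Bigr)\delta_m .
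\]
\end{thm}

\subsection{Attainment for compact experiment menus}\label{sec:compact}

With infinitely many experiments, contracts and outcomes become tuples of measures. The best-plan payoff $w$ is then lower semicontinuous, which is enough for \eqref{eq:IC} to survive limits.

\begin{thm}\label{thm:compact}
In the environment of Section~\ref{sec:env}, with $Y$ finite and $C$ continuous, the conclusion of Theorem~\ref{thm:attain} holds for every compact menu $\Pi$.
\end{thm}

\section{Conclusion}\label{sec:conclusion}

Competition for the object matters only at report profiles that truthful opponents can reach with positive probability. On a null set of one bidder's reports, the seller faces a one-bidder problem, and closing the graph of that bidder's contract rule solves it. This observation and a cap on payments reduce attainment to averaging in a Hilbert space.

The argument relies on independent types, which make a bidder's contract depend on her report alone. It also relies on interim constraints, which disregard null sets of opponents' reports. We make no claim about correlated types or dominant-strategy implementation.

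\appendix
\section{Proofs}

\subsection{Bounded payments}\label{app:pay}

\begin{proof}[Proof of Lemma~\ref{lem:pay}]
Fix $i$, and put $U(\theta)=u(\theta,z_i(\theta))$ and $c=\inf_\Theta U\ge0$. For a contract $z=(g,x,h)$, define $\tilde z=(g,x,\tilde h)$ by
\[
\ell_e=\min_yh_{ey},\qquad f=c+\sum_e\ell_e,\qquad
\tilde h_{ey}=fg_e+\min\{h_{ey}-\ell_e,\ bg_e\}.
\]
Thus $\tilde z$ charges a fee $f$ and a nonnegative surcharge capped at $b$.

Without the cap, this change would lower both $u$ and $w$ by exactly $c$. The cap can only raise $u$, and it does not affect $w$. To see the latter, set the fee aside and consider one maximum in \eqref{eq:w}. A cheapest label has no surcharge and contributes at least $0$. A label at which the cap binds contributes at most $v_s^e(y)g_e-m_s^e(y)bg_e\le0$, both before and after capping. So the maximum is unchanged, and it lies in $[0,\,b\,m_s^e(y)g_e]$. Consequently, for every $\theta$,
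\begin{gather}
u(\theta,z)-c\ \le\ u(\theta,\tilde z)\ \le\ w(\theta,\tilde z)=w(\theta,z)-c,\label{eq:shift}\\
-f-\bar C\ \le\ w(\theta,\tilde z)\ \le\ b-f.\label{eq:fee}
\end{gather}
For $z=z_i(\theta)$, both ends of \eqref{eq:shift} equal $U(\theta)-c$ by \eqref{eq:IC}. Hence the contracts $\tilde z_i(\theta)$ satisfy \eqref{eq:IC}, with truthful utility $U-c\ge0$.

Now let $z=z_i(\theta')$. Taking $\theta=\theta'$ in \eqref{eq:fee} gives $0\le b-f$. Also $-f-\bar C\le w(\theta,\tilde z)\le U(\theta)-c$ for every $\theta$, and the right side has infimum $0$. Therefore $-\bar C\le f\le b$.

After report $\theta'$, experiment $e$, and label $y$, charge bidder $i$ the amount $\tilde h_{ey}/g_e\in[f,f+b]\subseteq[-\bar C,2b]$, or $0$ if $g_e=0$. This bounded Borel rule delivers the contracts $\tilde z_i$. Each truthful type keeps her allocation and learning cost and loses $c$ in utility, so revenue rises by $c$. The other bidders' contracts are unchanged. Repeat for each bidder.
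\end{proof}

\subsection{Attainment with finite experiment menus}\label{app:attain}

\begin{proof}[Proof of Lemma~\ref{lem:complete}]
Let $G_i$ be the closure of $\{(\theta,z_i(\theta)):\theta\in T\}$ in the compact set $\Theta\times Z$. Passing to limits in \eqref{eq:IC} gives
\begin{equation}\label{eq:graph}
u(\theta,z)\ge\max\{0,w(\theta,z')\}\qquad\text{for all }(\theta,z),(\theta',z')\in G_i .
\end{equation}
The set $T$ is dense because $F$ has full support. The projection of $G_i$ to $\Theta$ is compact and contains $T$, so it equals $\Theta$.

There is a Borel map $z_i^*:\Theta\to Z$ with graph in $G_i$, by the following classical argument \citep{FM}. Let $(\varphi,\psi):K\to G_i$ be a continuous surjection from the Cantor set $K\subset[0,1]$, and put $\tau(\theta)=\min\varphi^{-1}(\theta)$. Each set $\{\tau\le t\}=\varphi(K\cap[0,t])$ is compact, so $z_i^*=\psi\circ\tau$ is Borel. Redefine $z_i^*$ to equal $z_i$ on $T$; its graph remains in $G_i$.

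Set $\Gamma^*=\Gamma$ on $T^n$. At any other profile, take the first bidder $i$ with $\theta_i\notin T$ and serve her alone with the contract $z_i^*(\theta_i)$. This kernel is Borel and $D$-valued. Truthful opponents all report in $T$ with probability one. Hence $\Gamma^*$ offers bidder $i$ the contract $z_i^*(\theta)$ after every report $\theta$, whether or not $\theta\in T$. Now \eqref{eq:graph} gives \eqref{eq:IC}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:attain}]
By Lemma~\ref{lem:pay}, there are Borel kernels $\Gamma^k:\Theta^n\to D$ satisfying \eqref{eq:IC} with $\Rev(\Gamma^k)\to R^*$. These properties are preserved under taking subsequences and arithmetic means. By the Banach--Saks theorem, we may thus assume that $\Gamma^k$ converges in $L^2(F^n)$ and, along a further subsequence, almost everywhere. Let $\Gamma$ be the pointwise limit where it exists, and a fixed point of $D$ elsewhere.

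Let $T$ consist of the types $\theta$ such that, for every $i$, the sequence converges at almost every profile with $\theta_i=\theta$. By Fubini's theorem, $T$ is Borel and $F(T)=1$. Bounded convergence in \eqref{eq:linear} gives $\Rev(\Gamma)=R^*$ and $z_i^k(\theta)\to z_i(\theta)$ for all $i$ and all $\theta\in T$. Hence $\Gamma$ satisfies \eqref{eq:IC} for $\theta,\theta'\in T$. The kernel $\Gamma^*$ of Lemma~\ref{lem:complete} equals $\Gamma$ almost everywhere. It therefore defines a mechanism in $\mathcal M^0$ with revenue $R^*$ and payments in $[-\bar C,2b]$.
\end{proof}

\subsection{Finite-LP approximation}\label{app:LP}

\begin{proof}[Proof of Theorem~\ref{thm:LP}]
For a fixed contract, $u$ and $w$ are affine in $r$. So \eqref{eq:LP} extends from the endpoints of a cell to the whole cell. This gives \eqref{eq:IC}, and hence $R_m^{\mathrm{LP}}(B_0)\le R^*$. For the other bound, take the optimal kernel $\Gamma$ of Theorem~\ref{thm:attain}, with contracts $z_i$ and truthful utilities $U_i$. Put $\varepsilon=\bar C\delta_m$.

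\emph{Step 1: averaging.}
Replace $\Gamma$ by its conditional expectation given the category profile. The signal weights in \eqref{eq:linear} depend on types only through priors, so revenue is unchanged. By independence, the new contracts are $\bar z_i(s,k)=E[z_i(s,r)\mid r\in I_k]$. Jensen's inequality gives
\begin{equation}\label{eq:jensen}
w\bigl((s,r),\bar z_i(s',k)\bigr)\le U_i(s,r),\qquad
w\bigl((s,r),\bar z_i(s,k)\bigr)=u\bigl((s,r),\bar z_i(s,k)\bigr).
\end{equation}
The equality holds because $w-u$ is nonnegative, convex in the contract, and independent of $r$, and for true prior $s$ it vanishes at every $z_i(s,t)$.

\emph{Step 2: rebates.}
Fix $i$ and $s$. Write $U(r)=U_i(s,r)$, $Q(r)=q(z_i(s,r))$, and $L_k(r)=u((s,r),\bar z_i(s,k))$. The losses of cost types $r$ and $t$ from imitating each other are nonnegative and sum to $(t-r)(Q(r)-Q(t))$. Thus $Q$ is nonincreasing, and
\begin{equation}\label{eq:loss}
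0\le U(r)-u\bigl((s,r),z_i(s,t)\bigr)\le(t-r)\bigl(Q(r)-Q(t)\bigr).
\end{equation}
Define the endpoint losses $\alpha_k=U(t_{k-1})-L_k(t_{k-1})$ and $\beta_k=U(t_k)-L_k(t_k)$. Average \eqref{eq:loss} over $t\in I_k$, once for $r=t_{k-1}$ and once for $r=t_k$. This shows that $\alpha_k,\beta_k\ge0$ and $\alpha_k+\beta_k\le\delta_m(Q(t_{k-1})-Q(t_k))$. The bounds telescope, so the rebate
\[
\kappa_k=\sum_{j\le k}\alpha_j+\sum_{j\ge k}\beta_j
\]
lies in $[0,\varepsilon]$. Pay it to bidder $i$ whenever she reports category $(s,k)$.

Since $\kappa_{k+1}-\kappa_k=\alpha_{k+1}-\beta_k=L_k(t_k)-L_{k+1}(t_k)$, the lines $L_k+\kappa_k$ and $L_{k+1}+\kappa_{k+1}$ meet at $t_k$. The slopes $-E[Q(r)\mid r\in I_k]$ are nondecreasing in $k$, so $L_k+\kappa_k$ is the highest of these lines on $[t_{k-1},t_k]$. At both endpoints it is at least $U\ge0$, because $\kappa_k\ge\alpha_k+\beta_k$.

Grant these rebates for all $i$ and $s$. By \eqref{eq:jensen}, the participation constraints in \eqref{eq:LP} and the incentive constraints with $s'=s$ now hold, while those with $s'\ne s$ fail by at most $\varepsilon$. Revenue is at least $R^*-n\varepsilon$, and payments lie in $[-2\bar C,2b]$.

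\emph{Step 3: mixing.}
Consider the benchmark that assigns $\pi^0$ to everyone. A bidder reporting prior $s'$ wins with probability $s'/n$ and pays $[as'+(b-a)s'^2/2]/n\in[0,b]$. If her true prior is $s$, she earns $(b-a)[s^2-(s-s')^2]/(2n)$. The benchmark thus satisfies \eqref{eq:LP}, and every incentive constraint with $s'\ne s$ has slack at least $\rho=(b-a)\Delta^2/(2n)$.

Mix its kernel, with weight $\eta=\varepsilon/(\varepsilon+\rho)$, into the kernel from Step~2. The mixture satisfies \eqref{eq:LP} because $u$ is linear, $w$ is convex, and $\eta\rho=(1-\eta)\varepsilon$. Its payments lie in $[-2\bar C,2b]\subseteq[-B_0,B_0]$. Since $R^*\le b$, its revenue is at least
\[
(1-\eta)(R^*-n\varepsilon)\ \ge\ R^*-n\varepsilon-b\varepsilon/\rho ,
\]
which is the stated bound.
\end{proof}

\subsection{Attainment with compact experiment menus}\label{app:compact}

We use Doob's measurable form of the Radon--Nikodym theorem \citep[V.58]{DM}. If finite measures $\nu_t\ll\mu_t$ on a compact metric space depend measurably on a parameter $t$, then $d\nu_t/d\mu_t$ has a version that is jointly measurable in the parameter and the point. For signed payments we apply it to a difference of two such families.

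\begin{proof}[Proof of Theorem~\ref{thm:compact}]
We verify each property used in Appendices~\ref{app:pay} and~\ref{app:attain}.

\emph{Step 1: contracts and payments.}
In \eqref{eq:contract}, replace the event $\{\pi_i=e\}$ by $\{\pi_i\in A\}$ for Borel $A\subseteq\Pi$. A contract becomes a tuple $(g,x_y,h_y)_{y\in Y}$ of measures on $\Pi$. By Doob's theorem, $x_y$ and $h_y$ have $g$-integrable densities $\dot x_y\in[0,1]$ and $\dot h_y\in\mathbb R$ that are jointly Borel in the report and the experiment. A Borel randomized plan $\sigma$ yields
\[
u_\sigma(\theta,z)=\sum_{y,y'}\int\sigma(y'\mid e,y)\bigl[v_s^e(y)\,x_{y'}(de)-m_s^e(y)\,h_{y'}(de)\bigr]-r\int C\,dg .
\]
Let $u$ be the payoff of the truthful plan, and let $w=\sup_\sigma u_\sigma$. The supremum is attained by the pure Borel plan that picks the first $y'$ maximizing $v_s^e(y)\dot x_{y'}(e)-m_s^e(y)\dot h_{y'}(e)$. So \eqref{eq:IC} still expresses BIC and IR, with $u$ linear and $w$ convex. The proof of Lemma~\ref{lem:pay} applies to the densities at each $e$. One takes $\ell(e)=\min_y\dot h_y(e)$ and $f=c+\int\ell\,dg$, and charges $f+\min\{\dot h_y(e)-\ell(e),b\}$.

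\emph{Step 2: outcome kernels.}
Let $D$ consist of the tuples $(\gamma,\xi_{i\by},\zeta_{i\by})$ of signed measures on $\Pi^n$ in which $\gamma$ is a probability and \eqref{eq:D} holds setwise. Define $Z$ likewise on $\Pi$. Both sets are convex, bounded, and weak-$*$ closed, and hence compact and metrizable in the weak-$*$ topology.

A mechanism with payments in $[-\bar C,2b]$ gives a Borel map $\Theta^n\to D$. Conversely, Doob's theorem recovers Borel rules $p$ and $P$ from such a map as densities with respect to $\gamma$. Set them all to zero wherever feasibility or the payment bounds fail; this set is $\gamma$-null at each report profile.

In \eqref{eq:linear}, the sums over $\pi$ become integrals of continuous signal weights. Thus revenue, and the integral of a continuous function against any component of a contract, are integrals over types of uniformly bounded, continuous linear functions of $\Gamma(\bth)$. Bounded convergence therefore applies as before. Serving bidder $i$ alone pushes her contract forward under the map sending $e$ to the profile with $\pi_i=e$ and $\pi_j=\pi^0$ for $j\ne i$. This is a continuous map from $Z$ to $D$.

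\emph{Step 3: limits of constraints.}
If $\sigma$ is continuous in $e$, then $u_\sigma$ is continuous on $\Theta\times Z$. In particular, $u$ is continuous. Any Borel plan is an $L^1(g)$ limit of continuous randomized plans: approximate it by continuous vector-valued functions and project these onto the simplex. The densities of a contract in $Z$ are bounded, so continuous plans suffice in the supremum defining $w$. Hence $w$ is lower semicontinuous on $\Theta\times Z$, and the inequality $u(\theta,z)\ge\max\{0,w(\theta,z')\}$ passes to limits. The proof of Lemma~\ref{lem:complete} now applies unchanged.

\emph{Step 4: averaging.}
Choose a sequence $(\phi_j)$ that is dense in the unit ball of the continuous functions on $\Pi^n$. Listing the integrals of $2^{-j}\phi_j$ against each component measure maps $D$ into $\ell^2$ linearly, continuously, and injectively. As $D$ is compact, this map is a homeomorphism onto its image. The proof of Theorem~\ref{thm:attain} now applies, with the Banach--Saks theorem used in the Hilbert space $L^2(F^n;\ell^2)$.
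\end{proof}

\end{document}
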